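\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs,enumitem,tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Travel-Time Proof of Mode Recovery for\\ Backward-Consistent Diffusion Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backward-consistent diffusion samplers solve inverse problems by optimizing the input of a denoiser until its output fits the data. For a two-point prior arising from a discontinuous partial differential equation (PDE), Pan et al.\ recently proved that their sampler FunBCS recovers the true coefficient field from any starting state. Their proof passes through six lemmas and uses a Hessian bound, the Picard--Lindel\"of theorem, a limit argument by contradiction, and L\'evy's continuity theorem. We prove the full theorem without these four ingredients. The denoiser input moves along a fixed line, and inverting its \textit{travel time} along that line gives existence, uniqueness, and convergence in a single step. The proof takes less than a page. Evaluating the travel time also shows that the denoiser error after optimization time $s$ is asymptotic to an explicit constant times $s^{-1/2}$.
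\end{abstract}

\section{Introduction}
\label{sec:intro}

A few point values of a PDE solution rarely determine the coefficient field behind it, so a solver must take the missing information from a prior. Diffusion solvers differ in how they combine this prior with the data. \textit{Output space} methods, such as the Decoupled Diffusion Inverse Solver (DDIS) \cite{lin}, denoise first and then move the result toward the observations. \textit{Input space} methods, such as SITCOM \cite{alkhouri} and Function Space Backward-Consistent Sampling (FunBCS) \cite{pan}, search for a denoiser input whose output already agrees with them.

Pan et al.\ \cite{pan} separate the two approaches on a Poisson problem with two candidate discontinuity locations. There, the DDIS correction leaves the unobserved part of the denoiser's error unchanged in expectation. In contrast, their main result \cite[Thm.~1]{pan} shows that FunBCS finds the true field, even if the denoiser initially favors the other one.

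The proof in \cite{pan}, which is the only one we know of, treats two issues separately. It first shows that an $n$-dimensional gradient flow is well posed, and then determines the limit of a posterior probability along that flow. This leads us to ask:
\begin{tcolorbox}
\centering
\textit{Can one elementary argument show both that the input space flow exists and that it selects the true mode?}
\end{tcolorbox}

\noindent\textbf{Contributions}. We show that it is enough to write optimization time as a function of position. This is the classical method of separation of variables; Appendix~\ref{sec:related} discusses its earlier uses, including one in \cite{pan}.
\begin{itemize}[leftmargin=*]
\item \textbf{A simpler proof of recovery}. We prove \cite[Thm.~1]{pan}, together with existence and uniqueness of the flow, from Bayes' rule, elementary calculus, and bounded convergence (Theorem~\ref{thm:main}). We invoke no result of \cite{pan} and no existence theorem for differential equations.
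\item \textbf{The exact rate}. The travel time has a closed form, which gives the asymptotic error with its constant (Corollary~\ref{cor:rate}).
\end{itemize}

\section{Background}
\label{sec:background}

\textbf{The inverse problem}. We work in the setting of \cite[Secs.~3--4]{pan}. The discretized field has one of two values $\bm a_-,\bm a_+\in\R^n$, and the true value $\bm a_+$ is observed without noise through a matrix $\bm A\in\R^{m\times n}$:
\[
\pi(\bm a_0)=\tfrac12\delta_{\bm a_-}+\tfrac12\delta_{\bm a_+},
\qquad
\bm u_{\mathrm{obs}}=\bm A\bm a_+ .
\]
In \cite{pan}, the vectors $\bm a_\pm$ sample two step functions, and $\bm A$ solves $u''=a$ with zero boundary values and reads off $m$ entries of the solution. Here $\bm a_\pm$ and $\bm A$ may be arbitrary. We write $\bm d:=\bm a_+-\bm a_-$, and use $\|\cdot\|$ for the Euclidean norm and $\Rightarrow$ for convergence in distribution.

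\medskip\noindent
\textbf{Function space diffusion}. Let $\bm K$ be a symmetric positive definite kernel matrix, and let $t_0<\dots<t_N$ be diffusion times with noise levels $\sigma_{t_k}>0$. The forward process satisfies $\bm a_{t_k}\mid\bm a_0\sim\mathcal N(\bm a_0,\sigma_{t_k}^2\bm K)$. The exact denoiser is the posterior mean $D^*(\bm v,t_k):=\E[\bm a_0\mid\bm a_{t_k}=\bm v]$, defined at every $\bm v\in\R^n$ by Bayes' rule.

\medskip\noindent
\textbf{Backward-consistent sampling}. Fix $\gamma>0$, and let $\bm v_0:=\bm a^{(B)}_{t_k}$ be the current state of the sampler. With the exact denoiser, one FunBCS step runs the gradient flow
\begin{equation}
\bm v'(s)=-\nabla J(\bm v(s)),\quad \bm v(0)=\bm v_0,
\qquad
J(\bm v):=\frac{\|\bm A D^*(\bm v,t_k)-\bm u_{\mathrm{obs}}\|^2}{2\gamma^2},
\label{eq:flow}
\end{equation}
up to an optimization time $s\ge0$. It then adds independent noise:
\begin{equation}
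\bm a^{(B)}_{t_{k-1}}=D^*(\bm v(s),t_k)+\sigma_{t_{k-1}}\bm\varepsilon,
\qquad \bm\varepsilon\sim\mathcal N(\bm 0,\bm K).
\label{eq:update}
\end{equation}
We denote by $\pi_s$ the law of $\bm a^{(B)}_{t_{k-1}}$ given $\bm a^{(B)}_{t_k}=\bm v_0$ and $\bm u_{\mathrm{obs}}$.

\section{Travel-Time Analysis of Input Space Optimization}
\label{sec:analysis}

We state the recovery theorem, explain what the travel time replaces, and then derive the rate. The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Recovering the True Mode}

\begin{theorem}[Recovery of $\bm a_+$; Pan et al.\ \cite{pan}]
\label{thm:main}
Fix $t_k>t_{k-1}$ and any $\bm v_0\in\R^n$, and suppose $\bm A\bm a_+\neq\bm A\bm a_-$. Then \eqref{eq:flow} has a unique solution on $[0,\infty)$, and
\[
\pi_s=\mathcal N\big(D^*(\bm v(s),t_k),\,\sigma_{t_{k-1}}^2\bm K\big)
\;\Rightarrow\;
\mathcal N\big(\bm a_+,\,\sigma_{t_{k-1}}^2\bm K\big)
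\qquad\text{as } s\to\infty .
\]
For the last step, where $t_{k-1}=t_0$, this limit satisfies $\mathcal N(\bm a_+,\sigma_{t_0}^2\bm K)\Rightarrow\delta_{\bm a_+}$ as $\sigma_{t_0}\to0$.
\end{theorem}

\begin{remark}
The statement in \cite{pan} also assumes that $\bm a_+$ and $\bm a_-$ have different projections onto $\ker\bm A$. That assumption matters for the comparison with DDIS, but neither their proof of recovery nor ours uses it.
\end{remark}

The idea of the proof is as follows. The denoiser depends on its input only through the posterior log-odds of $\bm a_+$ against $\bm a_-$, which is the affine function
\begin{equation}
\ell(\bm v):=\bm b^\top\Big(\bm v-\frac{\bm a_++\bm a_-}{2}\Big),
\qquad
\bm b:=\frac{\bm K^{-1}\bm d}{\sigma_{t_k}^2}.
\label{eq:logodds}
\end{equation}
The input therefore moves along a line parallel to $\bm b$. Its speed is a positive, bounded, continuous function of its position. Hence the time needed to reach a given value of $\ell$ is an increasing bijection, and the inverse of that bijection \textit{is} the trajectory.

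\begin{remark}
Table~\ref{tab:compare} compares the two proofs. Both begin by computing $D^*$ and $\nabla J$. The main saving comes next: because the trajectory is constructed directly, there is no Lipschitz estimate to establish and no unknown limit to identify.
\end{remark}

\begin{table}[ht]
\centering\small
\caption{What each proof needs once $D^*$ and $\nabla J$ are known.}
\label{tab:compare}
\smallskip
\begin{tabular}{@{}p{0.24\linewidth}p{0.45\linewidth}p{0.24\linewidth}@{}}
\toprule
Claim & Pan et al.\ \cite{pan} & This paper\\
\midrule
Existence, uniqueness & Hessian of $J$, operator norm bound, global Lipschitz estimate, Picard--Lindel\"of (Lemma~6) & Invert one integral\\[3pt]
$D^*(\bm v(s),t_k)\to\bm a_+$ & Equation for the posterior weight, monotone limit, contradiction (Lemmas~5, 7, 8) & The same inversion\\[3pt]
The two limits in law & Gaussian characteristic functions, L\'evy's continuity theorem & Pointwise limits in \eqref{eq:update}\\
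\bottomrule
\end{tabular}
\end{table}

\subsection{The Rate of Recovery}

The proof of Theorem~\ref{thm:main} never evaluates the travel time. Doing so gives the following.

\begin{corollary}[Exact trajectory and rate]
\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let
\[
\lambda:=\frac{\|\bm A\bm d\|^2\,\|\bm K^{-1}\bm d\|^2}{\gamma^2\sigma_{t_k}^4},
\qquad
\Phi(y):=\tfrac12e^{2y}+3e^{y}+3y-e^{-y}.
\]
Then $\Phi(\ell(\bm v(s)))=\Phi(\ell(\bm v_0))+\lambda s$ for all $s\ge0$, and
\[
\lim_{s\to\infty}\sqrt{2\lambda s}\;\|D^*(\bm v(s),t_k)-\bm a_+\|=\|\bm d\| .
\]
\end{corollary}

\begin{remark}
Suppose the denoiser initially favors $\bm a_-$, so that $\ell(\bm v_0)<0$. Then the two modes become equally likely at time exactly $(\Phi(0)-\Phi(\ell(\bm v_0)))/\lambda$. This is the hitting time studied in \cite[Props.~4--5]{pan}. A poor start can make it very large, but does not change the constant in the eventual $s^{-1/2}$ decay.
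\end{remark}

\section{Conclusion}

For a two-point prior, input space optimization is motion along a line with an explicit travel time. Inverting that time proves the recovery theorem of Pan et al., and evaluating it gives the rate. Appendix~\ref{sec:limits} describes the scope of the argument.

\appendix

\section{Extended Related Work}
\label{sec:related}

\subsection{Input Space Solvers and Their Guarantees}

Bora et al.\ \cite{bora} solve inverse problems by optimizing the input of a generative model, and SITCOM \cite{alkhouri} does so for the denoiser at every diffusion step. Jia et al.\ \cite{jia} study initial noise optimization and prove posterior concentration under Gaussian mixture priors. That guarantee concerns the posterior, whereas Theorem~\ref{thm:main} concerns the optimization path.

The closest work is that of Pan et al.\ \cite{pan}, to whom the model, the sampler, and Theorem~\ref{thm:main} are due. Step~1 of our proof rederives their formulas for the denoiser and the gradient (their Lemmas~4 and~6) in log-odds form. They also separate variables, in the posterior weight, to estimate hitting times in their Propositions~4 and~5. Up to a substitution, their integral is our travel time. They introduce it only after existence and convergence have been proved, and they rely on both. Our observation is that this integral can \textit{define} the solution, so that the separate existence and convergence arguments are not needed.

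\subsection{Scalar Reductions of Learning and Sampling Dynamics}

Solving $x'=f(x)$ by inverting $\int dx/f(x)$ is textbook material \cite[Ch.~1]{teschl}. Saxe et al.\ \cite{saxe} use it to obtain learning curves of deep linear networks, and Bansal et al.\ \cite{bansal} give explicit dynamics for a sigmoid unit under cross-entropy loss. In the theory of diffusion guidance, Wu et al.\ \cite{wu} track projections onto differences of mixture means, and Chidambaram et al.\ \cite{chidambaram} analyze a scalar equation built from the score of a two-component mixture. We claim none of these techniques as new.

\section{Limitations \& Future Directions}
\label{sec:limits}

Like \cite[Thm.~1]{pan}, our results concern a two-point prior, the exact denoiser, noiseless linear observations, and continuous-time gradient flow. They do not cover the learned networks or the Adam iterations used in practice. With three or more non-collinear modes, the input need not move along a line, so a different argument would be required.

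\section{Proofs}
\label{sec:proofs}

Let $\ell$ and $\bm b$ be as in \eqref{eq:logodds}, and put $c:=\|\bm A\bm d\|^2/\gamma^2$ and $x_0:=\ell(\bm v_0)$. Since $\bm A\bm d\neq\bm0$, we have $c>0$ and $\bm b\neq\bm0$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Step 1: the direction of motion.}
By Bayes' rule and a difference of squares, the posterior odds of $\bm a_+$ against $\bm a_-$ given $\bm a_{t_k}=\bm v$ are
\[
\exp\left\{\frac{(\bm v-\bm a_-)^\top\bm K^{-1}(\bm v-\bm a_-)-(\bm v-\bm a_+)^\top\bm K^{-1}(\bm v-\bm a_+)}{2\sigma_{t_k}^2}\right\}=e^{\ell(\bm v)} .
\]
Thus $\bm a_-$ has posterior probability $1/(1+e^{\ell(\bm v)})$. Using $\bm u_{\mathrm{obs}}=\bm A\bm a_+$, we get
\begin{equation}
D^*(\bm v,t_k)=\bm a_+-\frac{\bm d}{1+e^{\ell(\bm v)}},
\qquad
J(\bm v)=\frac{c}{2\,(1+e^{\ell(\bm v)})^2}.
\label{eq:denoiser}
\end{equation}
Since $\nabla\ell=\bm b$, the flow \eqref{eq:flow} reads
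\[
\bm v'=f(\ell(\bm v))\,\bm b,
\qquad\text{where}\qquad
f(y):=\frac{c\,e^{y}}{(1+e^{y})^3}\in(0,c).
\]

\textbf{Step 2: the travel time.}
The velocity is always a multiple of $\bm b$, so every solution has the form
\[
\bm v(s)=\bm v_0+\big(x(s)-x_0\big)\frac{\bm b}{\|\bm b\|^2}
\]
for a differentiable scalar function $x$. Any curve of this form has $\ell(\bm v(s))=x(s)$, so it solves \eqref{eq:flow} if and only if
\begin{equation}
x'=\|\bm b\|^2f(x),\qquad x(0)=x_0 .
\label{eq:scalar}
\end{equation}
Define the travel time from $x_0$ to $y\in\R$ by
\begin{equation}
T(y):=\int_{x_0}^{y}\frac{dz}{\|\bm b\|^2f(z)} .
\label{eq:time}
\end{equation}
Its derivative is continuous and exceeds the positive constant $1/(c\|\bm b\|^2)$. Hence $T$ is an increasing bijection of $\R$ with a differentiable inverse. By the chain rule, \eqref{eq:scalar} says precisely that $T(x(s))$ has derivative $1$ and vanishes at $s=0$, that is,
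\[
x(s)=T^{-1}(s).
\]
So \eqref{eq:flow} has exactly one solution, it is defined for all $s\ge0$, and $\ell(\bm v(s))=T^{-1}(s)\to\infty$ as $s\to\infty$. By \eqref{eq:denoiser}, $D^*(\bm v(s),t_k)\to\bm a_+$.

\medskip
\textbf{Step 3: renoising.}
Given $\bm v_0$ and $\bm u_{\mathrm{obs}}$, the vector $D^*(\bm v(s),t_k)$ is deterministic, so \eqref{eq:update} has the stated Gaussian law. Use the same $\bm\varepsilon\sim\mathcal N(\bm0,\bm K)$ for all $s$ and all noise levels. For every value of $\bm\varepsilon$,
\[
D^*(\bm v(s),t_k)+\sigma_{t_{k-1}}\bm\varepsilon\;\xrightarrow[s\to\infty]{}\;\bm a_++\sigma_{t_{k-1}}\bm\varepsilon,
\qquad
\bm a_++\sigma_{t_0}\bm\varepsilon\;\xrightarrow[\sigma_{t_0}\to0]{}\;\bm a_+ .
\]
Pointwise convergence implies convergence in distribution, by bounded convergence applied to each bounded continuous test function. This gives both limits.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

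\begin{proof}
We have $\lambda=c\|\bm b\|^2$ and $c/f(z)=e^{2z}+3e^z+3+e^{-z}=\Phi'(z)$. Thus \eqref{eq:time} gives $\lambda T(y)=\Phi(y)-\Phi(x_0)$, and the first claim is the identity $T(x(s))=s$. By \eqref{eq:denoiser},
\[
2\lambda s\,\|D^*(\bm v(s),t_k)-\bm a_+\|^2
=\frac{2\big(\Phi(x(s))-\Phi(x_0)\big)}{(1+e^{x(s)})^2}\,\|\bm d\|^2 .
\]
As $s\to\infty$ we have $x(s)\to\infty$, so the numerator and denominator are both asymptotic to $e^{2x(s)}$. Taking square roots gives the second claim.
\end{proof}

\end{document}
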